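\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
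\allowdisplaybreaks

\begin{document}

\title[Blind filters with correlated noises]{Blind filters for McKean-Vlasov signals with correlated noises: a cut criterion and a critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a correlation between the signal noise and the sensor noise can make the nonlinear filter of a McKean-Vlasov signal blind, that is, equal to the unconditional law at all times. First, assuming linear growth and pathwise uniqueness for the equation with frozen law, we show that this is possible exactly when the sensor satisfies a max-flow min-cut inequality. For the class of scalar sensors with a given oscillation, the threshold is a Cheeger constant. Next, we take a smooth stationary gradient diffusion with unit noise on a torus, and a smooth scalar sensor whose gain exceeds its threshold by a small fraction $\e$. Under every adapted correlation, the long-run average information of the filter is at least $c\,\e^{5/2}$. Finally, if the optimal cut is smooth and quadratically stable, we construct a randomized feedback correlation which attains this order. Such sensors are dense in dimensions up to seven.
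\end{abstract}

\maketitle

\section{Introduction}

The coefficients of a McKean-Vlasov stochastic differential equation (SDE for short) depend on the law of its solution. Sen and Caines \cite{sc} studied the filtering of such a signal in independent noise. Liu and Qiao \cite{lq} let the sensor noise drive the signal too, through a coefficient which depends on the law, and derived the space-distribution dependent Kushner-Stratonovich and Zakai equations.

Their Kushner-Stratonovich equation contains two stochastic integrals, one produced by the sensor and one by the correlation. Since the correlation may depend on the law of the signal, it can be tuned to that law, and one may ask whether the two integrals can cancel at all times. The observations would then say nothing about the present state, although the sensor responds to it. We call such a filter blind.

Let us make the question precise. Consider the system
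\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X_t=b(t,X_t,\mu_t)\dif t+\sigma(t,X_t,\mu_t)\dif B_t,\qquad \mu_t=\Law(X_t),\\
\dif Y_t=h(t,X_t,\mu_t)\dif t+\dif V_t,\qquad Y_0=0,
\end{array}\right.
\end{equation}
where $B$ and $V$ are standard Brownian motions in a common filtration. We fix the signal and the sensor, and vary only the correlation of $B$ and $V$. Which sensors can be blinded? How much information must pass when blinding just fails?

Theorem \ref{main1} answers the first question for coefficients of linear growth, provided that the signal equation with frozen law has pathwise uniqueness. For a scalar sensor, unit diffusion and continuous densities, its criterion reads
\[
\Big|\int_D\big(h-\mu_t(h)\big)\dif\mu_t\Big|\le\Per_{\mu_t}(D)
\]
for a.e.\ $t$ and all bounded smooth open sets $D$, where $\Per_{\mu_t}$ is the weighted perimeter. The general form needs neither ellipticity nor densities.

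We treat the second question for a smooth stationary gradient diffusion with unit noise on the torus $\mT^n$, and a smooth nonconstant scalar sensor $\kappa h$. Blinding is possible up to a critical gain $\kappa_c$. Slightly above it, the long-run average of the mutual information between $X_t$ and $(Y_s)_{s\le t}$ is at least $c(\kappa-\kappa_c)^{5/2}$ for every correlation (Theorem \ref{main2}). This order is attained if the set which saturates the above inequality is smooth and quadratically stable (Theorem \ref{main3}). That condition holds for a dense set of sensors when $n\le7$, and for the sine sensor in the synchronized Kuramoto model. The exponent comes from a boundary layer: with $\e=\kappa/\kappa_c-1$, a flux of size $\e$ is missing on a layer of width $\sqrt\e$.

Particular blind systems are classical. Burke's theorem \cite{bu} makes the length of a stationary $M/M/1$ queue independent of its past departures; see \cite{br} for the filtering approach and \cite{hw,oy} for Brownian analogues. The backward Brownian motion in the time reversal of a diffusion is another example \cite{an,pa,gl}. These results start from a given noise, and for regular densities time reversal yields the sufficiency of Eq.\eqref{div} below. Minimax filtering under uncertain noise statistics was studied for linear systems in \cite{vp}. Van Handel \cite{vh} examined the opposite extreme of maximal accuracy, and \cite{sgh} shows that a shared noise can make the conditional law of the whole path singular. To our knowledge, neither the criterion over all correlations nor the behaviour above the threshold has been considered before. We borrow the duality of flows and cuts from Strang \cite{st}, and the regeneration device from Nummelin \cite{nu}.

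Section \ref{pre} fixes notation and quotes two theorems. Section \ref{blind} contains the cut criterion. The lower and upper bounds are proved in Sections \ref{low} and \ref{up}, and Section \ref{con} concludes.

Positive constants $c,C$ may change from line to line, while numbered constants are fixed.

\section{Preliminary}\label{pre}

This section collects notation and the two main results which we use without proof.

\subsection{Notation}
Put $\mT^n=(\mR/2\pi\mathbb Z)^n$ and $\mu(f)=\int f\dif\mu$. A star denotes the transpose, and $\partial f$ is the Jacobian matrix of $f$. The operator norm $\|\cdot\|_{\rm op}$ and the trace norm $\|\cdot\|_{\rm tr}$ of matrices are dual to each other. We write $\|\cdot\|_r$ for $L^r$ norms, and $H^s$, $W^{1,r}$ for Sobolev spaces. By $\phi_\ell$ we denote a standard mollifier at scale $\ell$.

If $\mu$ has a continuous density $p$, then $\Per_\mu(D)=\int p\,\dif|\nabla 1_D|$ for a set $D$ of finite perimeter. For smooth $D$ this is $\int_{\partial D}p\,\dif S$. The relative entropy is $\Ent(\cdot|\cdot)$. The mutual information of a random variable $\xi$ and a $\sigma$-field $\sG$ is
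\[
I(\xi;\sG)=\mE\,\Ent\big(\Law(\xi|\sG)\,\big|\,\Law(\xi)\big),
\]
and it increases with $\sG$.

\subsection{Superposition and maximal regularity}

\begin{theorem}[{\cite[Theorem 2.5]{tr}}]\label{sup}
Let $(\nu_t)_{t\le T}$ be a weakly continuous curve of probability measures on a Euclidean space. Suppose that it solves a Fokker-Planck equation whose drift and covariance are Borel and integrable for $\nu_t(\dif x)\dif t$. Then the associated martingale problem has a solution with marginals $\nu_t$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{nvw}}]\label{smr}
Let $\beta$ be a real Brownian motion, let $G$ be an adapted process of functions on $\mR$, and let $\dif Z_t=(\frac12Z_t''-Z_t)\dif t+G_t\dif\beta_t$, $Z_0=0$. For $s\ge0$ and $\gamma>2$,
\begin{align}
\mE\int_0^T\|Z_t\|^\gamma_{H^{s+1}}\dif t&\le C\,\mE\int_0^T\|G_t\|_{H^s}^\gamma\dif t,\label{smr1}\\
\mE\sup_{t\le T}\|Z_t\|_{H^{11/4}}^{10}&\le C\,\mE\int_0^T\|G_t\|_{H^2}^{10}\dif t,\label{smr2}
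\end{align}
with constants independent of $T$ and $G$.
\end{theorem}

This is the case of the operator $1-\frac12\partial_y^2$ on $L^2(\mR)$, applied to $(1-\frac12\partial_y^2)^{s/2}Z$. For the exponent $10$, the interpolation space in the maximal estimate of \cite{nvw} is $B^{4/5}_{2,10}\subset H^{3/4}$.

\section{Blind filters for McKean-Vlasov systems}\label{blind}

In this section we describe the admissible noises and characterize the sensors which can be blinded.

\subsection{The framework}
In \eqref{sys}, let $X,B,Y$ have dimensions $n,l,m$. Fix a solution of the signal equation on $[0,T]$, with marginals $\mu_t$. Write $b_t(x)=b(t,x,\mu_t)$, define $\sigma_t,h_t$ likewise, and put $\bar h_t=h_t-\mu_t(h_t)$. We assume:

\medskip
\noindent$(\mathbf H_1)$ $\sup_{t\le T}\mE|X_t|^2<\infty$, the functions $b_t(x),\sigma_t(x),h_t(x)$ are Borel and bounded by $C(1+|x|)$, and the SDE with coefficients $b_t,\sigma_t$ has pathwise uniqueness.
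\medskip

Let $L_t$ be the generator of that SDE.

\begin{definition}
A \emph{sensor noise} is a process $V$, defined with an adapted copy of $(X,B)$ on some filtered probability space, such that $B$ and $V$ are both Brownian motions in that filtration. Its \emph{correlation} is the $l\times m$ matrix process given by $\dif\langle B^i,V^j\rangle_t=\rho_t^{ij}\dif t$. The noise is \emph{memoryless} if $\rho_t=\rho(t,X_t)$ for a Borel function $\rho$. It is \emph{blinding} if $X_t$ is independent of $\sF_t^Y=\sigma(Y_s,s\le t)$ for every $t$.
\end{definition}

The Kunita-Watanabe inequality gives $\|\rho_t\|_{\rm op}\le1$. Conversely, each progressive process with this bound is the correlation of
\begin{equation}\label{noise}
\dif V_t=\rho_t^*\dif B_t+(I_m-\rho_t^*\rho_t)^{1/2}\dif B'_t,
\end{equation}
where $B'$ is a Brownian motion independent of $B$.

Let $\pi_t=\Law(X_t|\sF^Y_t)$. The space-distribution dependent filter of \cite{lq} is $\pi_t\otimes\delta_{\mu_t}$, so a noise is blinding exactly when this filter is deterministic. The innovation $\bar V_t=Y_t-\int_0^t\pi_s(h_s)\dif s$ is always an $(\sF_t^Y)$-Brownian motion. If the correlation has the form $\rho_t(X_t)$ for an $(\sF^Y_t)$-progressive field $\rho_t(\cdot)$, the Kushner-Stratonovich equation \cite{fkk,lq} is
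\begin{equation}\label{ks}
\dif\pi_t(f)=\pi_t(L_tf)\dif t+\big[\pi_t(fh_t)-\pi_t(f)\pi_t(h_t)+\pi_t(\rho_t^*\sigma_t^*\nabla f)\big]\cdot\dif\bar V_t,\quad f\in C_c^\infty.
\end{equation}

\subsection{The cut criterion}

\begin{theorem}\label{main1}
Under $(\mathbf H_1)$ the following are equivalent:
\begin{enumerate}
\item[(i)] some sensor noise is blinding;
\item[(ii)] some memoryless sensor noise is blinding;
\item[(iii)] for a.e.\ $t\in[0,T]$ and all $f\in C_c^\infty(\mR^n;\mR^m)$,
\begin{equation}\label{cut}
\mu_t(f\cdot\bar h_t)\le\mu_t\big(\|\partial f\,\sigma_t\|_{\rm tr}\big).
\end{equation}
\end{enumerate}
Moreover, a memoryless noise is blinding if and only if the columns $\rho^j$ of its correlation satisfy, for a.e.\ $t$ and in the sense of distributions,
\begin{equation}\label{div}
\dv\big(\sigma_t\rho^j(t,\cdot)\mu_t\big)=\bar h_t^j\mu_t,\qquad j=1,\dots,m.
\end{equation}
The same statements hold on $\mT^n$.
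\end{theorem}

\begin{proof}
Put $\bar Y_t=Y_t-\int_0^t\mu_s(h_s)\dif s$, which has mean zero.

\emph{Step 1: necessity.} For any sensor noise, the It\^o formula gives
\[
\mE[f(X_t)\cdot\bar Y_t]=\int_0^t\Big(\mE[L_sf(X_s)\cdot\bar Y_s]+\mu_s(f\cdot\bar h_s)+\mE\tr\big((\partial f\sigma_s)(X_s)\rho_s\big)\Big)\dif s.
\]
If the noise is blinding, both terms containing $\bar Y$ vanish. Hence
\[
\mu_s(f\cdot\bar h_s)=-\mE\tr\big((\partial f\sigma_s)(X_s)\rho_s\big)\quad\text{for a.e. }s.
\]
The null set can be chosen independently of $f$, because the test functions supported in a given ball are separable in $C^1$. This proves \eqref{cut}, and for a memoryless noise it is \eqref{div}.

\emph{Step 2: from cuts to flows.} Assume (iii). In $L^1(\mu_t(\dif x)\dif t;\mR^{m\times l})$, built on the trace norm, consider the subspace of functions $\partial_xf\,\sigma$ with $f\in C_c^\infty([0,T]\times\mR^n;\mR^m)$. By \eqref{cut} for $\pm f(t,\cdot)$, the functional
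\[
\partial_xf\,\sigma\longmapsto-\int_0^T\mu_t\big(f(t,\cdot)\cdot\bar h_t\big)\dif t
\]
is well defined and has norm at most one. A Hahn-Banach extension is represented by a Borel function $\rho$ with $\|\rho\|_{\rm op}\le1$. This function satisfies \eqref{div}, and it defines a memoryless noise by \eqref{noise}.

\emph{Step 3: \eqref{div} implies blindness.} Take a memoryless noise satisfying \eqref{div} and a deterministic step function $\theta:[0,T]\to\mR^m$. Put $U_t=\int_0^t\theta_s\cdot\dif\bar Y_s$. The pair $(X,U)$ solves the martingale problem for the diffusion operator which maps a product $f(x)g(u)$ of scalar test functions to
\[
gL_tf+\tfrac12|\theta_t|^2fg''+g'\,\theta_t\cdot\big(f\bar h_t+\rho^*\sigma_t^*\nabla f\big).
\]
Every solution of this problem is a weak solution of the SDE consisting of the frozen signal equation and the explicit formula for $U$ given by \eqref{noise}. By $(\mathbf H_1)$ and the Yamada-Watanabe theorem, the solution with initial law $\mu_0\otimes\delta_0$ is unique.

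By \eqref{div}, the last term above has integral zero against $\mu_t$. So the product measures
\[
\nu_t=\mu_t\otimes\mathcal N\Big(0,\int_0^t|\theta_s|^2\dif s\Big)
\]
solve the associated Fokker-Planck equation, first on products and then, by density, on all test functions. Theorem \ref{sup} and uniqueness give $\Law(X_t,U_t)=\nu_t$. Thus $\mE[f(X_t)e^{iU_t}]=\mu_t(f)\mE e^{iU_t}$ for every $\theta$, and $X_t$ is independent of $\sF^Y_t$.

On $\mT^n$ the proof is the same, with Theorem \ref{sup} applied after embedding $\mT^n$ in $\mR^{2n}$.
\end{proof}

\begin{corollary}\label{cheeger}
Let the signal satisfy $(\mathbf H_1)$, and set
\[
\mathcal C_t=\inf\frac{2\mu_t(|\sigma_t^*\nabla f|)}{\mu_t(|f-\mu_t(f)|)},
\]
where $f\in C_c^\infty(\mR^n)$ is not $\mu_t$-a.e.\ constant and $\inf\emptyset=\infty$. Then every Borel sensor with values in $[0,\kappa]$ admits a blinding noise if and only if $\kappa\le\mathcal C_t$ for a.e.\ $t$.
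\end{corollary}

\begin{proof}
For such sensors $\mu_t(f\bar h_t)\le\frac\kappa2\mu_t(|f-\mu_t(f)|)$, with equality for $h_t=\kappa1_{\{f>\mu_t(f)\}}$. Apply Theorem \ref{main1}, using countably many $f$ for the necessity.
\end{proof}

\begin{remark}\label{coarea}
Let $m=1$, $\sigma=I_n$, and let $\mu_t$ have a continuous density. By the coarea formula and smooth approximation of indicators, \eqref{cut} is equivalent to $|\mu_t(\bar h_t1_D)|\le\Per_{\mu_t}(D)$ for all bounded smooth open $D$. In the same way $\mathcal C_t$ is the Cheeger constant
\[
\mathcal C_t=\inf_D\frac{\Per_{\mu_t}(D)}{\mu_t(D)(1-\mu_t(D))}.
\]
\end{remark}

\begin{remark}
Take the main system of \cite{lq}, with $b_2,\sigma_2$ independent of $y$ and $h=\sigma_2^{-1}b_2$. It is the case $B=(W,V)$, $\sigma=(\sigma_0,\sigma_1)$ of \eqref{sys}, and the hypotheses there imply $(\mathbf H_1)$. Its filter is therefore blind exactly when $\dv(\sigma_1^j(t,\cdot,\mu_t)\mu_t)=\bar h_t^j\mu_t$ for all $j$ and a.e.\ $t$. This is the gain equation of the feedback particle filter \cite{ymm,prs} with the opposite sign.
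\end{remark}

\section{A lower bound above the threshold}\label{low}

We now turn to equilibria, and show that a definite amount of information passes once the cut criterion fails. For the rest of the paper, time runs over $[0,\infty)$ and we assume:

\medskip
\noindent$(\mathbf H_2)$ The state space is $\mT^n$, $\sigma=I_n$, $\mu_t\equiv\mu=p\,\dif x$ with $p$ smooth and positive, and $b_t=\frac12\nabla\log p$. The sensor is $\kappa h$, where $\kappa>0$ and $h\in C^\infty(\mT^n;\mR)$ is nonconstant with $\mu(h)=0$.
\medskip

This includes the equilibria of McKean-Vlasov equations with unit noise whose drift comes from smooth confinement and interaction potentials. Put $\dv_\mu v=p^{-1}\dv(pv)$. The generator $L=\frac12\dv_\mu\nabla$ is self-adjoint in $L^2(\mu)$, with semigroup $P_t$. Let $(e_i)_{i\ge1}$ be an orthonormal basis of the functions of mean zero such that $Le_i=-\lambda_ie_i$ and $0<\lambda_1\le\lambda_2\le\cdots$. Unless otherwise stated, $L^r$ norms on $\mT^n$ refer to $\mu$.

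By Theorem \ref{main1}, a blinding noise exists if and only if
\[
\kappa\le\kappa_c:=\inf\{\mu(|\nabla f|):f\in C^\infty(\mT^n),\ \mu(fh)=1\}\in(0,\infty).
\]
By approximation, every set of finite perimeter satisfies
\[
\cE(D):=\Per_\mu(D)-\kappa_c\,\mu(h1_D)\ge0.
\]
We call $D$ an \emph{optimal cut} if $\cE(D)=0$ and $0<\mu(D)<1$. One always exists. Indeed, a minimizing sequence of mean zero for $\kappa_c$ has an $L^1$ limit point $f_0$ of bounded variation with $\mu(f_0h)=1$. Lower semicontinuity and the coarea formula give $\int\cE(\{f_0>s\})\dif s\le0$, so some level set of $f_0$ is an optimal cut.

Write $I_t=I(X_t;\sF_t^Y)$. In the proofs of Theorems \ref{main2} and \ref{main3} we rescale $h$ so that $\kappa_c=1$.

\begin{theorem}\label{main2}
Assume $(\mathbf H_2)$. There are $c,\e_0>0$ such that, for $\kappa=(1+\e)\kappa_c$ with $0<\e\le\e_0$, every sensor noise satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^TI_t\,\dif t\ge c\,\e^{5/2}.
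\]
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $D$ be an optimal cut. The function $z\mapsto\cE(D+z)$ is smooth, because $p$ and $h$ are. It is nonnegative and vanishes at $0$, so it is at most $C|z|^2$. For $f=1_D*\phi_\ell$ we obtain
\[
\kappa\mu(fh)-\mu(|\nabla f|)\ge\int\big(\e\Per_\mu(D+z)-\kappa\cE(D+z)\big)\phi_\ell(z)\dif z\ge c\e-C\ell^2,
\]
while $\|\nabla f\|_2^2\le\|\nabla f\|_\infty\|\nabla f\|_1\le C/\ell$. Let $\ell$ be a small multiple of $\sqrt\e$. After centring and normalizing $f$, we have
\begin{equation}\label{test}
\mu(f)=0,\qquad\|\nabla f\|_2=1,\qquad\kappa\mu(fh)-\mu(|\nabla f|)\ge c\,\e^{5/4}.
\end{equation}

\emph{Step 2.} Given a sensor noise, define continuous functionals on $H^1(\mT^n)$ by
\[
\Gamma_s(F)=\mE\big[\kappa F(X_s)\big(h(X_s)-\pi_s(h)\big)+\rho_s\cdot\nabla F(X_s)\big].
\]
Pinsker's inequality gives $\mE\,\pi_s(h)^2\le CI_s$, and Poincar\'e's inequality gives $\|f\|_2\le C$. Since $|\rho_s|\le1$, \eqref{test} yields
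\begin{equation}\label{gam}
c\,\e^{5/4}\le\Gamma_s(f)+C\sqrt{I_s}.
\end{equation}
Also $\sum_i2\lambda_i\mu(fe_i)^2=1$, so that
\begin{equation}\label{cs}
\Gamma_s(f)^2\le\sum_i\frac{\Gamma_s(e_i)^2}{2\lambda_i}.
\end{equation}

\emph{Step 3.} Fix $t$ and put $\theta_s^i=e^{-\lambda_i(t-s)}\Gamma_s(e_i)$. The process $e^{\lambda_is}e_i(X_s)$ is a martingale, and $\dif\bar V_s=\kappa(h(X_s)-\pi_s(h))\dif s+\dif V_s$. By the It\^o formula,
\[
\mE\Big[e_i(X_t)\int_0^t\theta^i_s\dif\bar V_s\Big]=\int_0^t(\theta_s^i)^2\dif s.
\]
For an integer $J$ set
\[
\Psi(x)=\sum_{i\le J}e_i(x)\int_0^t\theta^i_s\dif\bar V_s-\frac12\int_0^t\Big(\sum_{i\le J}\theta_s^ie_i(x)\Big)^2\dif s.
\]
This field is $\sF^Y_t$-measurable, and $\mE e^{\Psi(x)}=1$ for each $x$ because $\bar V$ is a Brownian motion. The variational formula for the relative entropy gives $I_t\ge\mE\Psi(X_t)$. Letting $J\to\infty$, we get
\[
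I_t\ge\frac12\sum_i\int_0^te^{-2\lambda_i(t-s)}\Gamma_s(e_i)^2\dif s.
\]
Integration in $t$ and \eqref{cs} give
\[
\int_0^{T+1}I_t\,\dif t\ge\frac{1-e^{-2\lambda_1}}2\int_0^T\Gamma_s(f)^2\dif s.
\]
Together with \eqref{gam}, this shows that $c\,\e^{5/2}T\le\int_0^{T+1}I_t\dif t$.
\end{proof}

\section{A matching upper bound}\label{up}

In this section we construct a noise which attains the order in Theorem \ref{main2}, under a nondegeneracy condition on the cut.

\subsection{Stable cuts}
Let $D$ be an open set with smooth nonempty boundary, and let $d$ be the signed distance to $\partial D$, negative in $D$. Choose $0<d_0\le\frac12$ such that $d$ is smooth on $\{|d|<3d_0\}$. Fix an even $g\in C_c^\infty((-2,2))$ with $0\le g\le1$ and $g=1$ on $[-1,1]$, and put
\[
\psi(y)=(1-y^2)g(y/d_0),\qquad w=\psi(d)\nabla d.
\]
The field $w$ is smooth, equals the outer normal on $\partial D$, and satisfies $|w|\le1-c_1d^2$ on $\mT^n$ for some $c_1>0$. Our condition is:

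\medskip
\noindent$(\mathbf H_3)$ There are a smooth optimal cut $D$ and $c_0\in(0,1)$ such that every smooth open set $D'$, with outer normal $\nu$, satisfies
\[
\cE(D')\ge c_0\int_{\partial D'}(1-w\cdot\nu)\,p\,\dif S.
\]

The quantity $1-w\cdot\nu$ is comparable to $d^2+|\nu-\nabla d|^2$ near $\partial D$, and to $1$ elsewhere. So $(\mathbf H_3)$ says that $\cE$ grows quadratically away from $D$, and it does not depend on $g$ or $d_0$. This way of comparing interfaces is familiar from mean curvature flow \cite{fls}.

\begin{proposition}\label{dense}
Assume $(\mathbf H_2)$.

(i) Let $D$ be as above. Suppose that a smooth field $v$ satisfies $\dv_\mu v=\kappa_0h$ with $\kappa_0>0$, $v=\nabla d$ on $\partial D$, and $|v|\le1-cd^2$. Then $\kappa_c=\kappa_0$ and $(\mathbf H_3)$ holds.

(ii) If $n\le7$, then $h$ is a $C^\infty$ limit of sensors satisfying $(\mathbf H_3)$.
\end{proposition}

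\begin{proof}
(i) We have $\Per_\mu(D')-\kappa_0\mu(h1_{D'})=\int_{\partial D'}(1-v\cdot\nu)p\,\dif S\ge0$, with equality for $D'=D$. Hence $\kappa_c=\kappa_0$. Since $|v-w|\le C|d|$ and $1-|w|^2\le Cd^2$,
\[
2(1-w\cdot\nu)=|w-\nu|^2+1-|w|^2\le C\big(|v-\nu|^2+1-|v|^2\big)=2C(1-v\cdot\nu).
\]

(ii) Let $\kappa_c=1$ and let $D$ be an optimal cut. If $n=1$, it is a finite union of arcs. If $n\ge2$, then $\Per_\mu$ is the perimeter of the metric $p^{2/(n-1)}|\dif x|^2$. A minimizer of a Riemannian perimeter minus the integral of a smooth function has a smooth boundary in dimensions $n\le7$, up to a null modification \cite{mo}, \cite[Section 2]{zz}. Thus $w$ is defined. For $h^s=(1-s)h+s\dv_\mu w$ with $0<s<1$,
\[
\Per_\mu(D')-\mu(h^s1_{D'})=(1-s)\cE(D')+s\int_{\partial D'}(1-w\cdot\nu)p\,\dif S,
\]
which vanishes for $D'=D$. So $h^s$ has critical gain $1$ and satisfies $(\mathbf H_3)$ with $c_0=s$. Let $s\to0$.
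\end{proof}

\begin{theorem}\label{main3}
Assume $(\mathbf H_2)$ and $(\mathbf H_3)$. There are $C,\e_0>0$ such that, for $\kappa=(1+\e)\kappa_c$ with $0<\e\le\e_0$, some sensor noise satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^TI_t\,\dif t\le C\e^{5/2}.
\]
\end{theorem}

Here is the plan. If $\pi_t=(1+\varphi)\mu$, the correlation enters \eqref{ks} through the flux $j=(1+\varphi)\rho$, whose only constraint is $|j|\le1+\varphi$. We give up a small part of the flux needed for blindness in a layer around $\partial D$. This makes $\varphi$ fluctuate, which tightens the constraint, so the size of the layer has to respond to $\varphi$. We take the missing flux even in $d$. The leading part of $\varphi$ is then odd and vanishes on $\partial D$, where the constraint is tight. This keeps the feedback stable for a long time, after which we restart the filter from $\mu$.

\subsection{A candidate for the filter}
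Let $\kappa_c=1$, $\kappa=1+\e$ and $r=2n$. For $\mu(F)=0$ put $\cR F=\nabla(2L)^{-1}F$. Then $\dv_\mu\cR F=F$, and $\|\cR F\|_\infty\le C\|F\|_r$ by elliptic regularity, since $r>n$.

\begin{lemma}\label{back}
There is a smooth field $u$, depending on $\e$, such that $|u|\le1-c_0+\e$ and $\dv_\mu(u+c_0w)=h$.
\end{lemma}

\begin{proof}
For $h_0=h-c_0\dv_\mu w$, condition $(\mathbf H_3)$ reads $\mu(h_01_{D'})\le(1-c_0)\Per_\mu(D')$. The coarea formula and the Hahn-Banach argument in Theorem \ref{main1} give a Borel field $u_0$ with $|u_0|\le1-c_0$ and $\dv(pu_0)=ph_0$. For small $\ell$ take
\[
u=p^{-1}\big((pu_0)*\phi_\ell\big)+\cR\big[h_0-p^{-1}\big((ph_0)*\phi_\ell\big)\big].\qedhere
\]
\end{proof}

Let $N=3n+4$. Let $\mH$ be the Hilbert space of pairs $\zeta=(Z,\varphi)\in H^{N+1}(\mR)\times H^N(\mT^n)$ with $Z$ even and $\mu(\varphi)=0$. Define
\begin{gather*}
\cT Z=\dv_\mu\big(Z(d)w\big)=\psi(d)Z'(d)+Z(d)\dv_\mu w,\\
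Q(\zeta)=\|Z''\|_\infty^2+\|Z\|_{W^{1,r}}+\|\varphi-\cT Z\|_\infty,\\
A(\zeta)=4\e+C_1Q(\zeta),\qquad a(\zeta)=A(\zeta)\wedge a_0,\qquad G_a(y)=a\,g\Big(\frac y{M\sqrt a}\Big).
\end{gather*}
The constants $C_1,M,a_0$ will be chosen in this order, independently of $\e$. With $c_2=c_0c_1/4$, we always require
\begin{equation}\label{const}
C_1\ge1,\qquad c_2M^2\ge1,\qquad M\sqrt{a_0}\le1,\qquad16\e\le a_0\le c_0/2.
\end{equation}
Our flux is
\[
j(\zeta)=\kappa\Big(u+c_0w+\cR\big[h\varphi-\mu(h\varphi)(1+\varphi)\big]\Big)-G_{a(\zeta)}(d)\,w.
\]
By Lemma \ref{back},
\begin{equation}\label{gain}
\kappa\big(h-\mu(h\varphi)\big)(1+\varphi)-\dv_\mu j(\zeta)=\cT G_{a(\zeta)}.
\end{equation}

\begin{lemma}\label{adm}
One can choose $C_1$, independently of $M,a_0,\e$, such that $|j(\zeta)|\le1+\varphi-\e$ on $\mT^n$ whenever $A(\zeta)\le a_0$.
\end{lemma}

\begin{proof}
Here $a=A$ and $Q\le1$. As $\|\varphi\|_r\le CQ$, the term containing $\cR$ is bounded by $CQ$. Since $\kappa c_0-G_a\ge c_0/2$,
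\begin{align*}
|j|&\le\kappa(1-c_0+\e)+\big(\kappa c_0-G_a(d)\big)(1-c_1d^2)+CQ\\
&\le1+3\e-G_a(d)-2c_2d^2+CQ.
\end{align*}
Because $Z$ is even, $|Z'(d)|\le|d|\,\|Z''\|_\infty\le c_2d^2+\|Z''\|_\infty^2/(4c_2)$. So $1+\varphi\ge1-c_2d^2-CQ$. None of these constants involves $C_1$, and for $C_1$ large we get
\[
1+\varphi-|j|\ge G_a(d)+c_2d^2-3\e-C_1Q=G_a(d)+c_2d^2-a+\e.
\]
Finally $G_a(d)=a$ if $|d|\le M\sqrt a$, and $c_2d^2\ge a$ otherwise.
\end{proof}

For a Brownian motion $\beta$, consider the following equation for $\zeta_t=(Z_t,\varphi_t)$:
\begin{equation}\label{model}
\left\{\begin{array}{l}
\dif Z_t=(\frac12Z_t''-Z_t)\dif t+G_{a(\zeta_t)}\dif\beta_t,\\[2pt]
\dif\varphi_t=L\varphi_t\dif t+\cT G_{a(\zeta_t)}\dif\beta_t,\qquad\zeta_0=0.
\end{array}\right.
\end{equation}
We have $4\e\le a\le a_0$. So, for fixed $\e$, the noise coefficient is Lipschitz on bounded subsets of $\mH$ and bounded in every Sobolev norm. Hence \eqref{model} has a unique global solution. It is continuous in $\mH$, smooth in space and adapted to $\beta$.

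\begin{lemma}\label{est}
One can choose $M,a_0$ and $C_2$, independently of $\e$, such that for all $T>0$
\[
\mE\int_0^T\|\varphi_t\|_2^2\dif t\le C_2T\e^{5/2},\qquad\mP\Big(\sup_{t\le T}A(\zeta_t)\ge\frac{a_0}2\Big)\le C_2T\e^{5/2}.
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2, the constants $C$ do not depend on $M,a_0,\e,T$.

\emph{Step 1: reduction to $Z$.} The stochastic integrals cancel in $\eta_t=\varphi_t-\cT Z_t$, and
\[
\partial_t\eta_t=L\eta_t+F_t,\qquad F_t=L\cT Z_t-\cT(\tfrac12Z_t''-Z_t),\qquad\mu(F_t)=0.
\]
As $|\nabla d|=1$, the terms with $Z_t'''$ cancel too. Thus $F_t=\sum_{i=0}^2\alpha_iZ_t^{(i)}(d)$, with fixed smooth functions $\alpha_i$ supported in $\{|d|\le2d_0\}$. Moreover,
\[
\alpha_2Z_t''(d)=\dv_\mu\big(\alpha_2Z_t'(d)\nabla d\big)-Z_t'(d)\dv_\mu(\alpha_2\nabla d).
\]
So $F_t=\dv_\mu F^1_t+F^0_t$ with $\|F^1_t\|_r+\|F^0_t\|_r\le C\|Z_t\|_{W^{1,r}}$. Use the Gaussian bounds on the heat kernel and its gradient for $s\le1$, and the spectral gap for $s>1$. Since $\frac12+\frac n{2r}=\frac34$, they give $\|P_sF_t\|_\infty\le Cs^{-3/4}e^{-cs}\|Z_t\|_{W^{1,r}}$. Therefore
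\begin{equation}\label{eta}
\|\eta_t\|_\infty\le C\int_0^t(t-s)^{-3/4}e^{-c(t-s)}\|Z_s\|_{W^{1,r}}\dif s.
\end{equation}

\emph{Step 2: the feedback is small.} For a real process $\xi$ write
\[
[\xi]_\gamma=\Big(\frac1T\mE\int_0^T|\xi_t|^\gamma\dif t\Big)^{1/\gamma},\qquad[\xi]=[\xi]_{5/2},
\]
and put $a_t=a(\zeta_t)$. Since $M\sqrt a\le1$, scaling gives
\begin{equation}\label{scale}
\|G_a\|_{H^s}\le Ca(M\sqrt a)^{1/2-s},\qquad s\ge0.
\end{equation}
We have $\|Z''\|_\infty^2\le C\|Z\|_{H^2}\|Z\|_{H^3}$ and $\frac25=\frac3{10}+\frac1{10}$. H\"older's inequality, \eqref{smr1} and \eqref{scale} yield
\begin{align*}
\big[\|Z''\|_\infty^2\big]&\le C\big[\|G_a\|_{H^1}\big]_{10/3}\big[\|G_a\|_{H^2}\big]_{10}\\
&\le CM^{-1/2}[a^{3/4}]_{10/3}\,M^{-3/2}[a^{1/4}]_{10}=CM^{-2}[a].
\end{align*}
Similarly, the embedding $H^{3/2-1/r}(\mR)\subset W^{1,r}(\mR)$ gives
\[
\big[\|Z\|_{W^{1,r}}\big]\le C\big[\|G_a\|_{H^{1/2-1/r}}\big]\le C(M\sqrt{a_0})^{1/r}[a].
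\]
By \eqref{eta} and Young's inequality, $[\|\eta\|_\infty]$ obeys the same bound. Hence
\[
[a]\le4\e+CC_1\big(M^{-2}+(M\sqrt{a_0})^{1/r}\big)[a].
\]
Fix $M$ large and then $a_0$ small, subject to \eqref{const}, so that the coefficient of $[a]$ on the right is at most $\frac12$. As $[a]$ is finite,
\begin{equation}\label{amp}
\mE\int_0^Ta_t^{5/2}\dif t\le T(8\e)^{5/2}.
\end{equation}

\emph{Step 3: the two bounds.} For a smooth field $v$, Bessel's inequality gives
\[
\int_0^\infty\|P_t\dv_\mu v\|_2^2\dif t=\sum_i\frac{\mu(v\cdot\nabla e_i)^2}{2\lambda_i}\le\|v\|_2^2.
\]
Also $\varphi_t=\int_0^tP_{t-s}\dv_\mu(G_{a_s}(d)w)\dif\beta_s$ and $\|G_a(d)w\|_2^2\le Ca^{5/2}$. The first bound follows from the It\^o isometry and \eqref{amp}.

Let $S=\sup_{t\le T}\|Z_t\|_{H^{11/4}}$. The Sobolev embedding and \eqref{eta} give $\sup_{t\le T}Q(\zeta_t)\le C(S^2+S)$. Since $4\e\le a_0/4$, the event in the second bound forces $S\ge c$, with $c$ independent of $\e$ and $T$. By \eqref{smr2} and \eqref{scale}, $\mE S^{10}\le C\mE\int_0^Ta_t^{5/2}\dif t$. We conclude by \eqref{amp} and Markov's inequality.
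\end{proof}

\subsection{Realization of the candidate}
We next find a noise whose filter is $(1+\varphi_t)\mu$ up to a stopping time. Put $T_\e=(2C_2)^{-1}\e^{-5/2}$.

\begin{lemma}\label{real}
There are a sensor noise, adapted to $(X_0,B,B')$, and an $(\sF_t^Y)$-stopping time $\tau\le T_\e$ such that
\[
\mE\tau\ge T_\e/2,\qquad\mE\int_0^\tau\Ent(\pi_t|\mu)\dif t\le1/2.
\]
\end{lemma}

\begin{proof}
In this proof the constants $C$ may depend on $\e$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,a_0/2]$ and to $0$ on $[a_0,\infty)$. Set
\[
\rho(\zeta,\cdot)=\chi(A(\zeta))\frac{j(\zeta)}{1+\varphi}\quad\text{if }A(\zeta)\le a_0,\qquad\rho(\zeta,\cdot)=0\quad\text{otherwise}.
\]
By Lemma \ref{adm}, on each bounded subset of $\mH$ we have $\sup|\rho|<1$, and $\zeta\mapsto\rho(\zeta,\cdot)$ is Lipschitz with values in $C^{2n+4}$. Solve \eqref{model} with $\beta$ now given by
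\begin{gather*}
\dif\beta_t=\dif Y_t-\kappa\mu(h\varphi_t)\dif t,\qquad\dif Y_t=\kappa h(X_t)\dif t+\dif V_t,\\
\dif V_t=\rho(\zeta_t,X_t)\cdot\dif B_t+\sqrt{1-|\rho(\zeta_t,X_t)|^2}\,\dif B'_t.
\end{gather*}
The signal $X$ is given, so this is an equation for $\zeta$ alone. Its coefficients are Lipschitz on bounded sets and have linear growth, hence it has a unique global solution. By L\'evy's theorem $V$ is a sensor noise.

On $[0,T_\e]$, the process $Y$ is a Brownian motion under an equivalent measure $\tilde\mP$. Since $\zeta$ solves a closed equation of the same kind driven by $Y$, it is $(\sF^Y_t)$-adapted. Therefore $\pi_t$ satisfies \eqref{ks} with $\rho_t(\cdot)=\rho(\zeta_t,\cdot)$, and
\[
\tau=T_\e\wedge\inf\{t:A(\zeta_t)\ge a_0/2\}
\]
is an $(\sF^Y_t)$-stopping time.

For $t\le\tau$, the measure $\hat\pi_t=(1+\varphi_t)\mu$ is a probability and $(1+\varphi_t)\rho_t=j(\zeta_t)$. By \eqref{gain}, $\hat\pi$ also satisfies \eqref{ks}, with $\dif\beta_t=\dif Y_t-\kappa\hat\pi_t(h)\dif t$ in place of $\dif\bar V_t$. We claim that $\hat\pi=\pi$ on $[0,\tau]$.

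Multiply $\pi$ and $\hat\pi$ by the stochastic exponentials of $\int\kappa\pi_t(h)\dif Y_t$ and $\int\kappa\hat\pi_t(h)\dif Y_t$, respectively. By the It\^o formula, both products solve the same Zakai equation. Their difference, divided by $p$, is a finite signed measure $\xi_t$ with
\[
\dif\xi_t=L\xi_t\dif t+\big(\kappa h\xi_t-\dv_\mu(\rho_t\xi_t)\big)\dif Y_t,\qquad\xi_0=0.
\]
Stop when $\|\zeta_t\|_{\mH}$ or one of the exponentials reaches a given level. Finite measures lie in $H^{-n}$, so $z_t=(1-\Delta)^{-n-1}\xi_t$ is bounded in $H^2$. Commuting $(1-\Delta)^{n+1}$ with the coefficients, we obtain
\[
\dif z_t=\big(\tfrac12\Delta z_t+R^1z_t\big)\dif t+\big(-\rho_t\cdot\nabla z_t+R^0_tz_t\big)\dif Y_t,
\]
where $\|R^1z\|\le C\|z\|_{H^1}$, $\|R^0_tz\|\le C\|z\|$, and $\|\cdot\|$ is the norm of $L^2(\dif x)$. As $\sup|\rho|<1$, the drift of $\|z_t\|^2$ under $\tilde\mP$ is at most
\[
-\|\nabla z_t\|^2+C\|z_t\|\,\|z_t\|_{H^1}+\big(\|\rho_t\|_\infty\|\nabla z_t\|+C\|z_t\|\big)^2\le C\|z_t\|^2.
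\]
Gronwall's lemma gives $z=0$. Removing the localization and normalizing, we get the claim.

It follows that $\beta=\bar V$ on $[0,\tau]$. So $\zeta$ agrees up to $\tau$ with the solution of \eqref{model} driven by the $\mP$-Brownian motion $\bar V$. Lemma \ref{est} now gives $\mP(\tau=T_\e)\ge\frac12$. It also gives the entropy bound, because $\Ent((1+\varphi)\mu|\mu)\le\|\varphi\|_2^2$.
\end{proof}

\subsection{Regeneration}
The last ingredient brings the filter back to $\mu$ at a bounded cost.

\begin{lemma}\label{reset}
Start the diffusion with generator $L$ from $x$, and let $V=B'$ be independent of it. There are $C,\vartheta>0$ and a probability measure $\varpi$ on $C([0,1])$, all independent of $x$ and of $\kappa\le2$, such that
\[
\mE\int_0^1\Ent(\pi_t|\mu)\dif t\le C,\qquad\Law\big(X_1,(Y_s)_{s\le1}\big)\ge\vartheta\,\mu\otimes\varpi.
\]
\end{lemma}

\begin{proof}
Let $k_t(x,x')$ be the kernel of $P_t$ with respect to $\mu$. It is symmetric, smooth and positive, and $k_t\le Ct^{-n/2}$ for $t\le1$. Given $X$, the law of $(Y_s)_{s\le1}$ has entropy at most $2\|h\|_\infty^2$ relative to the Wiener measure. The first assertion follows from
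\[
\mE\Ent(\pi_t|\mu)=\Ent(k_t(x,\cdot)\mu|\mu)+I(X_t;\sF_t^Y)\le\log(Ct^{-n/2})+2\|h\|_\infty^2.
\]

Given $X_1=x'$, the density of $Y$ with respect to the Wiener measure is
\[
\mE\Big[\exp\Big(\kappa\int_0^1h(X_s)\dif y_s-\frac{\kappa^2}2\int_0^1h(X_s)^2\dif s\Big)\Big|X_1=x'\Big]\ge c\exp\Big(\kappa\int_0^1H(s)\dif y_s\Big).
\]
Here we used Jensen's inequality, and
\[
H(s)=\mE[h(X_s)|X_1=x']=\frac{P_s\big(h\,k_{1-s}(\cdot,x')\big)(x)}{k_1(x,x')}.
\]
For $s\le\frac12$, the derivative $H'(s)=P_s[L(hk_{1-s})-hLk_{1-s}](x)/k_1(x,x')$ is bounded uniformly in $x,x'$. By symmetry the same holds for $s\ge\frac12$. Integrating by parts, we see that the density is at least $ce^{-C\|y\|_\infty}$. Since $k_1\ge c$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Take $\e_0=a_0/16$. We build the noise in cycles; the signal itself is never altered. A cycle begins with the noise of Lemma \ref{real}, started afresh and run until $\tau$. It continues with trials of length one, during which $\dif V=\dif B'$.

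Suppose that a trial starts at $x$. Evaluate the density of $\vartheta\mu\otimes\varpi$ with respect to the law in Lemma \ref{reset} at the final position and the observation increments of the trial. Using an independent uniform variable, declare a success with this probability. The first success ends the cycle. The resulting $V$ has the form \eqref{noise}, so it is a sensor noise.

Let $\sG_t\supset\sF^Y_t$ also record the starting positions and the outcomes of the trials up to time $t$. Given the past, a trial succeeds with probability $\vartheta$. Given the past, a success and the observations during the trial, the final position has law $\mu$. So at the start of each cycle the signal has law $\mu$ and is independent of all recorded data. By the strong Markov property, the records of the cycles are independent and identically distributed.

During the first part of a cycle, $\Law(X_t|\sG_t)$ is the filter of Lemma \ref{real}. During a trial it is the filter of Lemma \ref{reset}. Hence the integral of $\Ent(\Law(X_t|\sG_t)|\mu)$ over a cycle has mean at most $\frac12+C/\vartheta$. The length of a cycle has a finite mean, which is at least $T_\e/2$. Since $I_t\le I(X_t;\sG_t)$, the renewal-reward theorem gives
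\[
\limsup_{T\to\infty}\frac1T\int_0^TI_t\,\dif t\le\frac{1+2C/\vartheta}{T_\e}\le C\e^{5/2}.\qedhere
\]
\end{proof}

\begin{example}
Consider the Kuramoto equation on $\mT^1$,
\[
\dif X_t=-K\int\sin(X_t-y)\mu_t(\dif y)\dif t+\dif B_t,\qquad\dif Y_t=\kappa\sin X_t\,\dif t+\dif V_t.
\]
For $K>1$ it has a synchronized equilibrium $p\propto e^{\alpha\cos x}$, where $\alpha>0$ solves $\alpha=2K\mu(\cos)$. The field
\[
v(x)=\frac{e^{-\alpha\cos x}-\cosh\alpha}{\sinh\alpha}
\]
satisfies $\dv_\mu v=(\alpha\coth\alpha)\sin x$. Its only extrema are $v(0)=-1$ and $v(\pi)=1$, and both are nondegenerate. So Proposition \ref{dense}(i) applies with $D=(0,\pi)$. At this equilibrium the filter can be blinded exactly when $\kappa\le\alpha\coth\alpha$. Just above that value, the least long-run average information is of order $(\kappa-\alpha\coth\alpha)^{5/2}$.
\end{example}

\section{Conclusion}\label{con}

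Under $(\mathbf H_1)$, a correlation can make the space-distribution dependent filter deterministic exactly when the cut inequality \eqref{cut} holds, and a memoryless correlation then suffices. Under $(\mathbf H_2)$ and $(\mathbf H_3)$, Theorems \ref{main2} and \ref{main3} give
\[
c(\kappa-\kappa_c)^{5/2}\le\inf_V\,\limsup_{T\to\infty}\frac1T\int_0^TI(X_t;\sF_t^Y)\,\dif t\le C(\kappa-\kappa_c)^{5/2}
\]
for $\kappa$ slightly above $\kappa_c$, where $V$ ranges over all sensor noises. The lower bound does not need $(\mathbf H_3)$. The noise built for the upper bound uses past observations and auxiliary randomization, and we do not know whether a memoryless noise can attain the same order.

\end{document}
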